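# The logarithmic level of kernel confidence regions Studentized by second differences, for heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals and bands for a nonrandom regression function, built from a compactly supported kernel with bandwidth $h_n$ and from the variance estimator of Gasser, Sroka and Jennen-Steinmetz. The bias is assumed negligible compared with the width. Let $y_n$ be, up to a constant, the width multiplied by $\sqrt n\,h_n$. When $y_n\to\infty$, we give an exact equivalent of the logarithm of the noncoverage probability for errors whose density has polynomial tails of index $\alpha>2$ or Weibull tails of index $\beta<1$. For polynomial tails, it is of order $y_n^{2/5}\log n$, and it is attained by a smooth burst of consecutive large errors. For the same tails, a knapsack problem gives the exponent when $y_n^2$ has a finite noninteger limit. When $y_n\to\infty$, a finite variance is enough for the regions to be asymptotically almost sure.

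**Résumé.** Nous étudions les régions de confiance construites avec un noyau à support compact et l'estimateur de la variance de Gasser, Sroka et Jennen-Steinmetz. Lorsque leur largeur domine le biais et $1/(\sqrt n\,h_n)$, nous donnons un équivalent du logarithme de la probabilité de non-couverture, pour des erreurs dont la densité a des queues polynomiales d'indice $\alpha>2$ ou de Weibull d'indice $\beta<1$.

## 1. Introduction

Suppose that we observe

$$Y_i=\mu(t_i)+\varepsilon_i,\qquad t_i=\frac{i-1}{n},\qquad i=1,\dots,n,$$

where the errors are independent and identically distributed, with mean zero and variance $\sigma^2\in\,]0,\infty[$. Write $(\Delta u)_i=u_{i-1}-2u_i+u_{i+1}$. The kernel estimator of $\mu$ and the variance estimator of Gasser *et al.* (1986) are

$$\mu_n(t)=\frac1{nh_n}\sum_{i=1}^nY_iK\Big(\frac{t-t_i}{h_n}\Big),\qquad \hat\sigma_n^2=\frac1{6(n-2)}\sum_{i=2}^{n-1}(\Delta Y)_i^2 .$$

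Set $I_n(t)=(nh_n)^{-1}\sum_iK^2((t-t_i)/h_n)$. For $\delta>0$ and $v_n\to\infty$, Mokkadem and Pelletier (2016) consider the confidence regions whose noncoverage probability is

$$\pi_n=\mathbb P\left(\exists t\in\mathcal E_n,\ \ |\mu_n(t)-\mu(t)|>\delta\,\frac{\hat\sigma_n\sqrt{I_n(t)}}{v_n}\right).\tag{1}$$

Here $\mathcal E_n$ is either a fixed point of $]0,1[$ (the *interval*) or $[\rho_n,1-\rho_n]$ (the *band*). They prove that the logarithmic asymptotic level of these regions is $\delta^2/2$ with speed $nh_n/v_n^2$, that is,

$$-\log\pi_n\sim\frac{x_n^2}{2},\qquad\text{where}\quad x_n=\delta\frac{\sqrt{nh_n}}{v_n}.\tag{2}$$

They assume that $\varepsilon_1^2$ has an exponential moment, which allows them to replace $\hat\sigma_n$ by $\sigma$. We ask what the level becomes when the errors are heavy-tailed, so that this replacement is no longer possible.

Two existing theories suggest different answers. Large deviations of heavy-tailed sums are produced by one large summand. See Nagaev (1969) and Nagaev (1979), Gantert *et al.* (2014) for weighted sums, and Sang and Xiao (2018) for kernel regression. On the other hand, a sum divided by the root of the sum of its own squared terms has Gaussian moderate deviations under weak moment conditions; see Shao (1997) and Jing *et al.* (2003). Recently, Zhang *et al.* (2026) showed by an example with dependent data that cross terms in a quadratic normalizer can destroy the Gaussian approximation. To our knowledge, no rate has been determined for the normalizer $\hat\sigma_n$ under heavy tails.

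The mechanism turns out to be a third one. An isolated outlier inflates $\hat\sigma_n$, and the region widens. By contrast, $k$ consecutive errors that follow a smooth bump of height $M$ have a sum of order $kM$, while their squared second differences add up to only $M^2/k^3$. The relevant parameter is

$$y_n=\delta\,\frac{\|K\|_2}{\|K\|_\infty}\,\frac{\sqrt n\,h_n}{v_n},$$

and such a burst defeats the region once $k^5$ exceeds about $120\,y_n^2$.

We show that this gives the exact logarithmic rate. Suppose that $K$ has compact support, that the bias is negligible, and that $y_n\to\infty$. If the errors have a density with polynomial tails of index $\alpha>2$, for instance a Student density, then

$$-\log\pi_n\sim(120\,y_n^2)^{1/5}\left(\frac\alpha2\log n+\frac{3\alpha+4}{5}\log y_n\right).$$

For densities with Weibull tails, the burst competes with the Gaussian mechanism. We obtain the resulting rate, and a necessary and sufficient condition for (2) in this regime. For polynomial tails we also treat a finite noninteger limit of $y_n^2$. The case $y_n\to0$, in which one outlier suffices and hardly changes $\hat\sigma_n$, is not considered.

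Section 2 contains the statements, and Section 3 the proofs.

## 2. Assumptions and Main Results

The following conditions are in force throughout.

$(A1)$ $K$ is nonnegative, Lipschitz and supported in $[-1,1]$, with $\int K(z)dz=1$ and $\int zK(z)dz=0$.

$(A2)$ $\mu$ has a bounded second derivative on $[0,1]$.

$(A3)$ $v_n\to\infty$, $v_nh_n^2\to0$ and $\liminf y_n>0$. For the band, $\rho_n\to0$ and $\rho_n/h_n\to\infty$.

The exact rates require one of the following assumptions.

$(P)$ $\varepsilon_1$ has a density $f$, and $\log f(z)\sim-(1+\alpha)\log|z|$ as $|z|\to\infty$, with $\alpha>2$.

$(W)$ $\varepsilon_1$ has a density $f$, and $\log f(z)\sim-\lambda|z|^\beta$ as $|z|\to\infty$, with $\lambda>0$ and $0<\beta<1$.

Unless they are distinguished, each statement applies to both the interval and the band.

### 2.1. Logarithmic rates

**Theorem 1 (Polynomial tails).** *Let $(P)$ hold and $y_n\to\infty$. Then*

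$$-\log\pi_n\sim\Lambda_n:=(120\,y_n^2)^{1/5}\left(\frac\alpha2\log n+\frac{3\alpha+4}{5}\log y_n\right).$$

When $y_n$ is bounded, several short bursts may be more likely than a longer one, because each can be placed in many ways. Set $B(k)=\binom{k+4}{5}$.

**Theorem 2 (Polynomial tails, critical width).** *Let $(P)$ hold, $h_n=n^{-a+o(1)}$, and $y_n\to y_\infty\in\,]0,\infty[$, where $y_\infty^2$ is not an integer. Set*

$$\Gamma=\min\left\{\sum_{r=1}^s\Big(\frac{\alpha k_r}{2}-1+a\Big)\ :\ s,k_1,\dots,k_s\in\{1,2,\dots\},\ \ \sum_{r=1}^sB(k_r)>y_\infty^2\right\}.$$

*Then $\pi_n=n^{-\Gamma+o(1)}$ for the interval, and $\pi_n=n^{-\Gamma+a+o(1)}$ for the band.*

**Remark 1.** Take $\alpha=3$ and $a=1/5$. The minimum is attained by three isolated outliers if $2<y_\infty^2<3$, by one adjacent pair if $3<y_\infty^2<6$, and by a pair and an isolated outlier if $6<y_\infty^2<7$. Exponents given by a minimal number of large jumps, or by a knapsack problem, occur for heavy-tailed processes in Rhee *et al.* (2019) and Chen *et al.* (2019). Here the effect of the jumps also depends on whether they are adjacent.

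For Weibull tails, set $\gamma=(2+3\beta)/5$, $\nu=(1-\beta)/5$, and

$$G_\beta=\inf\left\{\int|\phi|^\beta\ :\ \phi\in C_c^\infty(\mathbb R),\ \int\phi=1,\ \frac16\int(\phi'')^2=1\right\},$$

$$\Phi(z)=G_\beta\inf_{q>0}\,(\sqrt{1+q}-z)^\gamma q^{-\nu}\quad(0\le z\le1),\qquad L_n=\lambda\sigma^\beta n^{\beta/2}y_n^\gamma .$$

We show in Section 3.4 that the Gagliardo–Nirenberg type constant $G_\beta$ is positive, and that $\Phi$ is continuous and vanishes only at $1$.

**Theorem 3 (Weibull tails).** *Let $(W)$ hold and $y_n\to\infty$. Then*

$$-\log\pi_n\sim\Psi_n:=\min_{0\le z\le1}\left\{L_n\Phi(z)+\frac{x_n^2z^2}{2}\right\}.$$

*In particular, $-\log\pi_n\sim\Phi(0)L_n$ if $L_n=o(x_n^2)$.*

### 2.2. An inequality for second differences

The constants of Theorems 1 and 2 come from a deterministic inequality. For a finitely supported $u:\mathbb Z\to\mathbb R$, set $Q(u)=\frac16\sum_i(\Delta u)_i^2$.

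**Proposition 1.** *Let $\tau\ge0$, and let $j,k\ge1$ be integers. If $|u_i|>\tau$ for at most $k$ indices, then*

$$\sum_i(|u_i|-\tau)_+\le\Big(B(k)+\frac{(j-1)k^4}{3}\Big)^{1/2}Q(u)^{1/2}+\frac{k^2\tau}{j}.\tag{3}$$

*In particular, if $u$ has at most $k$ nonzero terms, in any positions, then*

$$\|u\|_1^2\le B(k)\,Q(u).\tag{4}$$

*Equality holds in (4) for the sequence $e^{(k)}_i=\binom{i+1}{2}\binom{k+2-i}{2}\mathbf 1_{\{1\le i\le k\}}$, which satisfies $\|e^{(k)}\|_1=Q(e^{(k)})=B(k)$.*

For sequences supported on $k$ *consecutive* integers, (4) and its extremal sequence are due to Hindov *et al.* (2026), who treat differences of every order. We need arbitrary positions and a positive threshold. Our proof adapts the two-ball method for clamped plates of Talenti (1981); see also Ashbaugh *et al.* (2025).

### 2.3. Application to confidence regions

A sequence of regions is *asymptotically almost sure* if, with probability one, it covers $\mu$ for all large $n$. Mokkadem and Pelletier (2016) obtain this property for sub-Gaussian errors. When $y_n\to\infty$, a finite variance suffices, and no density is needed.

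**Proposition 2.** *Let $y_n\to\infty$ and $\mathbb E|\varepsilon_1|^p<\infty$ for some $p\ge2$. Then*

$$-\log\pi_n\ge(1+o(1))\,(120\,y_n^2)^{1/5}\left(\frac p2\log n+\frac{3p}{5}\log y_n\right).$$

*In particular, $\sum_n\pi_n<\infty$, and the regions are asymptotically almost sure.*

If $\log y_n=o(\log n)$, Theorem 1 with $\alpha\downarrow p$ shows that the constant in this bound cannot be improved.

**Remark 2.** For the level, estimating $\sigma$ can be better than knowing it. If $\sigma$ replaces $\hat\sigma_n$ in (1), one error placed at the maximum of the kernel gives a noncoverage probability of at least $\frac12\mathbb P(\varepsilon_1>2\sigma y_n\sqrt n)$ for large $n$. Under $(P)$, this is at least $n^{-\alpha+o(1)}$. By Proposition 2, $\pi_n$ decreases faster than every power of $n$ when $y_n\to\infty$.

**Corollary 1.** *Let $y_n\to\infty$.*

*1) Under $(P)$, relation (2) fails: $\log\pi_n=o(x_n^2)$.*

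*2) Under $(W)$, relation (2) holds if and only if*

$$\liminf_{n\to\infty}\frac{L_n}{x_n^2}\ge c_\beta:=\sup_{0\le z<1}\frac{1-z^2}{2\Phi(z)},$$

*and $0<c_\beta<\infty$.*

**Remark 3.** Take $h_n=n^{-a}$ and $v_n=n^b$, with $0<b<\min\{2a,\frac12-a\}$. Under $(W)$, relation (2) holds if $\beta>\beta^*$ and fails if $\beta<\beta^*$, where

$$\beta^*=\frac{4-3a-8b}{4-3a-3b}.$$

For $a=b=1/5$, the threshold is $\beta^*=9/14$. With the same choice and under $(P)$, the speed $n^{2/5}$ of (2) is replaced by $n^{1/25}\log n$.

## 3. Proofs

We drop the index $n$ from $h_n,v_n,x_n,y_n,L_n$, and all estimates are meant for $n$ large. The letters $c,C$ denote positive constants independent of $n$. Set $\ell=y^{2/5}$.

By $(A3)$, we have $x^2\asymp y^2/h\ge c/h$ and $x^2/(nh^5)\to\infty$, so that $x^{12}\ge n$. Moreover $y^2=o(nh^2)$ and $h\ell^{-3}\le(h/y^2)^{3/5}$. Hence

$$\ell\ge c,\qquad \ell^5=o(nh),\qquad n^{1/6}\le x^2=o(n),\qquad h\ell^{-3}\le Cn^{-1/10}.\tag{5}$$

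Let $F_n$ be the event in (1). For $t\in\mathcal E_n$, set

$$w_i=w_i(t)=\frac{K((t-t_i)/h)}{\|K\|_\infty},\qquad S(t)=\sum_iw_i\varepsilon_i,\qquad R^2=\frac16\sum_{i=2}^{n-1}(\Delta\varepsilon)_i^2,$$

$$W_0(t)=\{i:|t-t_i|\le h+2/n\},\qquad W(t)=\{i:|t-t_i|\le2h\}.$$

Then $W(t)\subset\{3,\dots,n-2\}$, $|W(t)|\le5nh$, $0\le w_i\le1$ and $|w_{i+1}-w_i|\le C/(nh)$. Riemann sums and Taylor's formula give, uniformly on $\mathcal E_n$,

$$I_n(t)\to\|K\|_2^2,\qquad\sum_iw_i^2\sim\frac{ny^2}{x^2},\qquad|\mathbb E\mu_n(t)-\mu(t)|\le C\Big(h^2+\frac1{nh}\Big)=o(1/v).\tag{6}$$

The *grid* is a fixed $n^{-2}$-net of $\mathcal E_n$ with at most $Cn^2$ points. A *$\tau$-run* of a sequence $u$ is a maximal interval of integers on which $u>\tau$, or a maximal interval on which $u<-\tau$.

### 3.1. Proof of Proposition 1

The right side of (3) increases with $k$, so we may assume that exactly $k$ indices satisfy $|u_i|>\tau$. Let $D_1,D_2,\dots$ be the $\tau$-runs, with lengths $k_1\ge k_2\ge\cdots$. Changing the sign of $u$ if necessary, assume that $u>\tau$ on $D_1$.

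On a run $D=\{i_0+1,\dots,i_0+l\}$ of sign $s$, set $g_{i_0+i}=s\,i(l+1-i)/2$. Set $g=0$ outside the runs. The sequence $z=su-\tau$ is nonpositive at $i_0$ and at $i_0+l+1$. Summation by parts therefore gives

$$-\sum_{i\in D}g_i(\Delta u)_i=\sum_{i\in D}z_i-\frac l2(z_{i_0}+z_{i_0+l+1})\ge\sum_{i\in D}(|u_i|-\tau).$$

Moreover,

$$\sum_D|g_i|=P_1(l):=\frac{l(l+1)(l+2)}{12},\qquad\sum_Dg_i^2=P_2(l):=\frac{(l+1)^5-(l+1)}{120}.$$

Starting from each end of $D_1$, move outwards as long as the next step decreases $u$ by more than $2\tau/j$. Let $J\supset D_1$ be the interval so obtained. On each side, at most $j$ of its points have $|u_i|\le\tau$. Thus $|J|\le k+2j$. By the stopping rule and telescoping, $\sum_J(\Delta u)_i\ge-4\tau/j$. For every $\kappa\ge0$, the Cauchy–Schwarz inequality now gives

$$\sum_i(|u_i|-\tau)_+\le\|g-\kappa\mathbf 1_J\|_2\sqrt{6Q(u)}+\frac{4\kappa\tau}{j}.\tag{7}$$

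Set

$$p=\max(k_1,k/2),\qquad q=k-p,\qquad\kappa=\frac{P_1(p)-P_1(q)}{k+2}\in\Big[0,\frac{k^2}6\Big].$$

The functions $P_1(l)/l$ and $P_2(l)/l$ are increasing. If $k_1\ge k/2$, it follows that $\|g\|_2^2\le P_2(p)+P_2(q)$ and $\sum_Jg_i\ge P_1(p)-P_1(q)$. If $k_1<k/2$, then $\kappa=0$ and $\|g\|_2^2\le2P_2(k/2)$. In both cases,

$$\|g-\kappa\mathbf 1_J\|_2^2\le X+2(j-1)\kappa^2,\qquad X:=P_2(p)+P_2(q)-\frac{(P_1(p)-P_1(q))^2}{k+2}.$$

It remains to show that $X\le B(k)/6$. With $\omega=pq\le k^2/4$, direct expansion gives

$$\frac{B(k)}6=P_2(k)-\frac{P_1(k)^2}{k+2},\qquad P_2(k)-P_2(p)-P_2(q)=\frac{\omega(k+2)(k^2+2k+2-\omega)}{24},$$

$$144\,(P_1(p)-P_1(q))^2=(k^2-4\omega)\big((k+1)(k+2)-\omega\big)^2 .$$

Consequently,

$$\frac{B(k)}6-X=\frac{\omega\left[(k+2)(6k^2+16k+16)-8\omega+\omega(3k^2-4\omega)\right]}{144(k+2)}\ge0 .$$

Together with (7), this proves (3). Taking $\tau=0$ and $j=1$ gives (4).

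The quartic polynomial defining $e^{(k)}$ vanishes at $-1,0,k+1,k+2$. Hence $\Delta^2e^{(k)}=6$ on $\{1,\dots,k\}$, and $Q(e^{(k)})=\sum_ie_i^{(k)}$ by summation by parts. This sum equals $B(k)$ by Vandermonde's identity. ∎

### 3.2. Two preliminary lemmas

**Lemma 1.** *Let $\eta\in\,]0,1/2]$.*

*1) There is an event $\Omega_n$, with $\mathbb P(\Omega_n^c)\le3e^{-cn}$, on which every set $A$ with $|A|\le\sqrt n$ satisfies*

$$\frac16\sum_{2\le i\le n-1,\ i\notin A}(\Delta\varepsilon)_i^2\ge(1-\eta)n\sigma^2 .$$

*2) On $F_n\cap\Omega_n$, we have $R\ge\sigma\sqrt n/2$, and $|S(t)|\ge(1-\eta)yR$ for some $t\in\mathcal E_n$.*

*3) If $|S(t)|\ge(1+\eta)y\max(R,\sigma\sqrt n/2)$ for some $t\in\mathcal E_n$, then $F_n$ occurs.*

**Lemma 2.** *Let $t\in\mathcal E_n$, and suppose that $|\varepsilon_i|>\tau$ for at most $N\le nh/2$ indices $i\in W(t)$.*

*1) If $i\in W_0(t)$ belongs to a $\tau$-run $D$ of $\varepsilon$, then $D\subset W(t)$ and $|\varepsilon_i|\le\tau+2|D|^{3/2}R$.*

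*2) The sequence $u=(w_i\varepsilon_i)$, extended by zero, satisfies*

$$\|\Delta u-w\Delta\varepsilon\|_2\le C\,\frac{\tau+N^{3/2}R}{\sqrt{nh}}.$$

#### 3.2.1. Proof of Lemma 1

Choose $T$ such that $X_i=\min\{(\Delta\varepsilon)_i^2/6,T\}$ has mean at least $(1-\eta/3)\sigma^2$. The $X_i$ are independent within each residue class modulo $3$. By Hoeffding's inequality, the event $\Omega_n=\{\sum_iX_i\ge(1-2\eta/3)n\sigma^2\}$ has the required probability. Removing $A$ lowers this sum by at most $T\sqrt n$, which proves Part 1.

By $(A2)$ and the triangle inequality, $\sqrt{n-2}\,\hat\sigma_n=R+o(1)$. In view of (6), the inequality in (1) reads

$$|S(t)+o(y\sqrt n)|>(1+o(1))\,y\,(R+o(1)),$$

where the error terms have deterministic bounds, uniform in $t$. Parts 2 and 3 follow. ∎

#### 3.2.2. Proof of Lemma 2

Since $N\le nh/2$, the run $D$ and its two neighbours lie in $W(t)$. If $s$ is the sign of the run, then $s\varepsilon-\tau\le0$ at both neighbours. The Dirichlet Green function of $-\Delta$ on $D$ takes its values in $[0,(|D|+1)/4]$. Hence

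$$|\varepsilon_i|-\tau\le\frac{|D|}2\sum_{i'\in D}|(\Delta\varepsilon)_{i'}|\le2|D|^{3/2}R .$$

For Part 2, write

$$(\Delta u)_i-w_i(\Delta\varepsilon)_i=(w_{i+1}-w_i)\varepsilon_{i+1}+(w_{i-1}-w_i)\varepsilon_{i-1}.$$

There are at most $Cnh$ nonzero terms, and they involve only errors indexed by $W_0(t)$. Part 1 bounds these errors by $\tau+2N^{3/2}R$. ∎

### 3.3. Proof of Theorems 1 and 2, and of Proposition 2

For $\theta>0$ and integers $m\ge0$, set

$$r_m=2^{m-1}\sigma\sqrt n,\qquad\tau_m=\theta\ell^{3/2}r_m .$$

Note that $\ell\tau_m=\theta yr_m$. The next lemma uses only the finiteness of the variance.

**Lemma 3.** *For each $H\ge1$, there is a constant $C_H$ with the following property. Let $\eta\in\,]0,1/10]$, and let $\theta$ be small enough. On $F_n$, outside an event of probability at most $2n^{-H\ell}$, there exist $t\in\mathcal E_n$ and $m\ge0$ such that $r_m\le R<2r_m$ and, with $u=(w_i\varepsilon_i)$,*

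$$\#\{i\in W(t):|\varepsilon_i|>\tau_0\}\le C_H\ell,\tag{8}$$

$$\sum_i|u_i|\mathbf 1_{\{|\varepsilon_i|>2\tau_m\}}\ge(1-2\eta)yR,\qquad Q(u)^{1/2}\le(1+o(1))R.\tag{9}$$

#### 3.3.1. Proof of Lemma 3

There are at most $n^2$ distinct windows $W(t)$. By Chebyshev's inequality and (5), a given window contains at least $N$ errors of modulus larger than $\tau_0$ with probability at most

$$(5nh\sigma^2/\tau_0^2)^N\le n^{-N/11}.$$

Since $\ell\ge c$, we can choose $C_H$, independently of $\theta$ and $\eta$, so that (8) holds for all $t$ outside an event of probability $n^{-H\ell}/2$.

Next, set $S_m(t)=\sum_iw_i\varepsilon_i\mathbf 1_{\{|\varepsilon_i|\le2\tau_m\}}$. Uniformly in $m$ and $t$,

$$|\mathbb ES_m(t)|\le5nh\sigma^2/\tau_m=o(yr_m).$$

Moving $t$ to the grid changes $S_m(t)$ by at most $C\tau_m/n=o(yr_m)$.

For independent centered variables bounded in modulus by $b$, with total variance at most $V$, the inequality of Bennett (1962) gives $\mathbb P(|\sum X_i|\ge s)\le2(eV/(sb))^{s/b}$. We take $b=4\tau_m$, $s=\eta yr_m/2$ and $V=5nh\sigma^2$, and use (5). This yields

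$$\mathbb P\big(\exists t,\ \exists m,\ |S_m(t)|>\eta yr_m\big)\le Cn^2\sum_{m\ge0}\big(4^{-m}n^{-1/11}\big)^{\eta\ell/(8\theta)}.$$

For small $\theta$, the right side is at most $n^{-H\ell}/2$. Also $\mathbb P(\Omega_n^c)\le n^{-H\ell}$.

Outside these three events, Lemma 1 provides $t$ and $m$, and gives the first inequality in (9). The second follows from (8) and Lemma 2, because $\ell^3=o(nh)$. ∎

#### 3.3.2. Upper bounds when $y\to\infty$

Set $k_*=(120y^2)^{1/5}$. The exponents in Theorem 1 and Proposition 2 are of order $\ell\log n$. Fix $H$ so that $H\ell\log n$ is at least twice the exponent under consideration, and work on the event described in Lemma 3.

*There are almost $k_*$ large errors.* Let $k=\#\{i:|u_i|>2\tau_m\}$, so that $k\le C_H\ell$. By (8) and (9),

$$\sum_i(|u_i|-2\tau_m)_+\ge(1-2\eta-2C_H\theta)\,yR .$$

Apply (3) with threshold $2\tau_m$ and $j=\lceil\sqrt\theta\,\ell\rceil$, and divide by $yR$. Since $B(k)=k^5/120+O(\ell^4)$, we obtain

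$$1-2\eta-2C_H\theta\le\left((k/k_*)^5+C_H^4\sqrt\theta\right)^{1/2}+2C_H^2\sqrt\theta+o(1).$$

For small $\theta$, this implies $k\ge k_-:=\lceil(1-4\eta)k_*\rceil$. We now fix $\theta$, and let the constants depend on it.

*They lie in a bounded number of runs.* By Lemma 2, each of these $k$ indices belongs to a $\tau_m$-run $D\subset W(t)$ of $\varepsilon$ with $\tau_m\le4|D|^{3/2}r_m$. Thus $|D|\ge(\theta/4)^{2/3}\ell$. By (8), there are at most $C$ such runs. Let $A$ consist of the $k_-$ smallest elements of their union. Then

$$R<2r_m\qquad\text{and}\qquad|\varepsilon_i|>\tau_m\ \text{ for all }i\in A.\tag{10}$$

Since $A$ is a union of at most $C$ intervals, it ranges over a deterministic family of at most $n^C$ subsets of $\{3,\dots,n-2\}$.

*Proof of Proposition 2.* Markov's inequality gives

$$\pi_n\le2n^{-H\ell}+n^C\big(\mathbb E|\varepsilon_1|^p/\tau_0^p\big)^{k_-}.$$

We have $\tau_0\asymp\sqrt n\,y^{3/5}$ and $k_-\to\infty$. Letting $\eta\to0$ proves the stated bound. The last assertion follows from the Borel–Cantelli lemma. ∎

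*Upper bound in Theorem 1.* Fix $A$ and $m$, and condition on the errors outside $A$. The map

$$(\varepsilon_i)_{i\in A}\longmapsto\big((\Delta\varepsilon)_{i-1}\big)_{i\in A}$$

is affine and triangular with unit diagonal, so it preserves volume. When $R<2r_m$, its value lies in the ball of radius $\sqrt{24}\,r_m$ of $\mathbb R^{k_-}$. This ball has volume at most $(Cr_m/\sqrt\ell)^{k_-}$.

On (10), each factor of the joint density is at most $\tau_m^{-(1+\alpha-\eta)}$. Therefore

$$\pi_n\le2n^{-H\ell}+n^C\sum_{m\ge0}\left(C\,r_m\ell^{-1/2}\,(r_m\ell^{3/2})^{-(1+\alpha-\eta)}\right)^{k_-}.$$

The series is at most twice its first term. Moreover,

$$-\log\left(\sqrt{n/\ell}\ (\sqrt n\,\ell^{3/2})^{-(1+\alpha)}\right)=\frac\alpha2\log n+\frac{3\alpha+4}5\log y=\frac{\Lambda_n}{k_*}.\tag{11}$$

Letting $\eta\to0$, we get $\liminf(-\log\pi_n)/\Lambda_n\ge1$.

#### 3.3.3. Upper bound in Theorem 2

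Choose $H$ with $H\ell>\Gamma+1$, and work again on the event of Lemma 3. Set $u_i'=u_i\mathbf 1_{\{|\varepsilon_i|>2\tau_m\}}$. By (8), $u'$ has at most $N$ nonzero terms, where $N$ depends on neither $n$ nor $\theta$.

On the support of $\Delta u'$, which has at most $3N$ points, $|\Delta u'-\Delta u|\le8\tau_m$. Hence, by (9), $Q(u')^{1/2}\le(1+\eta)R$ for small $\theta$.

Split the support of $u'$ into clusters by cutting between successive points at distance at least $3$. Let $k_1,\dots,k_s$ be the numbers of points in the clusters. The corresponding pieces of $u'$ have second differences with disjoint supports. Applying (4) to each piece, and then the Cauchy–Schwarz inequality, we obtain

$$(1-2\eta)yR\le\|u'\|_1\le\Big(\sum_rB(k_r)\Big)^{1/2}(1+\eta)R .$$

The sum $\sum_rB(k_r)$ is an integer and $y_\infty^2$ is not. For small $\eta$, it follows that $\sum_rB(k_r)>y_\infty^2$.

There are finitely many possible lists $(k_1,\dots,k_s)$. For a given list, the number of possible supports is at most $C(nh)^s$ for the interval, and at most $Cn(nh)^{s-1}$ for the band. All the errors on a given support exceed $\tau_0$ in modulus with probability $n^{-\alpha\sum_rk_r/2+o(1)}$. The union bound gives the upper estimates in Theorem 2.

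#### 3.3.4. Lower bounds in Theorems 1 and 2

Fix $\eta\in\,]0,1/2]$. Let $A$ be a union of intervals of lengths $k_1,\dots,k_s$, at mutual distances at least $3$, with $k=\sum_rk_r\le C\ell$. Suppose that, for some $t\in\mathcal E_n$,

$$B:=\sum_rB(k_r)\ge(1+\eta)^6y^2,\qquad w_i(t)\ge\frac1{1+\eta}\ \text{ for all }i\in A.\tag{12}$$

Let $u$ be equal to $T\sqrt{n/B}$ times a translate of $e^{(k_r)}$ on the $r$-th interval, and to zero elsewhere. Then

$$Q(u)=T^2n,\qquad\sum_iu_i=T\sqrt{nB},\qquad0\le u_i\le CT\sqrt n\,k^{3/2}.$$

Set $d=\sqrt{n/k}$, and let $E_A$ be the event on which

$$\varepsilon_i-u_i\in[d,2d]\ \text{ for all }i\in A,\qquad\sum_{i\notin A}\varepsilon_i^2\le2n\sigma^2,\qquad\Big|\sum_{i\notin A}w_i\varepsilon_i\Big|\le y\sqrt n .$$

On $E_A$, with $C$ independent of $T$,

$$R\le Q(u)^{1/2}+2\|\varepsilon-u\|_2\le(T+C)\sqrt n,\qquad S(t)\ge\big((1+\eta)^2T-1\big)y\sqrt n .$$

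By Lemma 1, $E_A\subset F_n$ for a large fixed $T$.

The last two conditions defining $E_A$ are independent of the first. Their probability tends to one uniformly in $A$, by the law of large numbers, Chebyshev's inequality and (6). Since $d\to\infty$, assumption $(P)$ gives

$$\mathbb P(E_A)\ge\frac12\left(\sqrt{n/k}\ \big(C\sqrt n\,k^{3/2}\big)^{-(1+\alpha+\eta)}\right)^k.\tag{13}$$

For Theorem 1, take one interval of length $k=\lceil(1+\eta)^2k_*\rceil$, containing an index that maximizes $w_i(t)$. Conditions (12) hold because $B(k)\ge k^5/120$ and $k=o(nh)$. By (11) and (13), letting $\eta\to0$ gives $\limsup(-\log\pi_n)/\Lambda_n\le1$. This completes the proof of Theorem 1.

For Theorem 2, take a list $(k_r)$ that attains $\Gamma$. The first condition in (12) holds for all small $\eta$. By continuity of $K$, at least $c(nh)^s$ sets $A$ satisfy the second for the interval, and at least $cn(nh)^{s-1}$ do so for the band.

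Add to $E_A$ the requirement that $|\varepsilon_i|<d$ for all $i\notin A$. Its probability tends to one, because $d\asymp\sqrt n$ and the variance is finite, so (13) remains valid. The resulting events are disjoint, since on each of them $A=\{i:\varepsilon_i\ge d\}$. Summing (13) over $A$ and letting $\eta\to0$ completes the proof of Theorem 2. ∎

### 3.4. Proof of Theorem 3 and of Corollary 1

Set $M=\sigma\sqrt n\,\ell^{3/2}$. Then $\ell M=\sigma y\sqrt n$ and $L=\lambda\ell M^\beta$.

#### 3.4.1. The variational problem

Let $\phi$ be admissible in the definition of $G_\beta$, and let $|\phi|$ attain its maximum at $s_0$. Since $\phi'(s_0)=0$, we have $|\phi(s)|\ge\|\phi\|_\infty-\sqrt6\,|s-s_0|^{3/2}$. Hence $\int|\phi|^\beta\ge c\|\phi\|_\infty^{\beta+2/3}$. Since $\int\phi=1$, we also have $\int|\phi|^\beta\ge\|\phi\|_\infty^{\beta-1}$. Therefore $G_\beta>0$.

Rescaling the height and the width gives

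$$\int|\phi|^\beta\ge G_\beta\,a^\gamma q^{-\nu},\qquad\text{where}\quad a=\Big|\int\phi\Big|,\quad q=\frac16\int(\phi'')^2>0 .\tag{14}$$

This bound is sharp for each pair $a,q>0$. By mollification, it extends to compactly supported $\phi\in H^2(\mathbb R)$.

The function $\Phi^{1/\gamma}$ is a nonnegative infimum of decreasing affine functions. It is thus nonincreasing, concave and upper semicontinuous, hence continuous on $[0,1]$. Since $0<2\nu<\gamma$, we have $\Phi(0)>0$ and $\Phi(1)=0$. Concavity gives

$$\Phi(z)\ge\Phi(0)(1-z)^\gamma .$$

As $\gamma<1$, it follows that $0<c_\beta<\infty$. By the definition of $c_\beta$,

$$\Psi_n=x^2/2\iff L/x^2\ge c_\beta .\tag{15}$$

Finally,

$$\min\{L\Phi(1/2),x^2/8\}\le\Psi_n\le\min\{L\Phi(0),x^2/2\}.$$

Thus $\Psi_n\asymp\min(L,x^2)$, and $n^c\le\Psi_n=o(n)$.

#### 3.4.2. Upper bound

Fix $\eta\le1/10$ with $1/\eta$ an integer. Define $\theta$ by $(2\theta)^{1-\beta}\Phi(0)=\eta/4$, and set $\tau=\theta M$. Constants may depend on $\eta$. Write $\bar\varepsilon_i=\varepsilon_i\mathbf 1_{\{|\varepsilon_i|\le2\tau\}}$. For a deterministic set $A$, the variables

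$$U(A)=\frac1{\ell M^\beta}\sum_{i\in A}|\varepsilon_i|^\beta,\qquad Z(t,A)=\frac1{\ell M}\sum_{i\notin A}w_i\bar\varepsilon_i$$

are independent.

*Step 1: tail estimates.* Since $\mathbb E\exp((1-\eta)\lambda|\varepsilon_1|^\beta)<\infty$,

$$\mathbb P(U(A)\ge s)\le C^{|A|}e^{-(1-\eta)Ls}.\tag{16}$$

Set $s_0=\frac\lambda2(2\tau)^{\beta-1}$, which tends to zero. For $|s|\le s_0$, we have $|s\bar\varepsilon_1|\le\frac\lambda2|\varepsilon_1|^\beta$. Also $\mathbb E\bar\varepsilon_1=O(1/n)$. Taylor's formula and dominated convergence give, uniformly for $|s|\le s_0$,

$$\log\mathbb Ee^{s\bar\varepsilon_1}\le(1+o(1))\frac{\sigma^2s^2}2+o(1/n).$$

By (6), it follows that

$$\mathbb Ee^{\pm\zeta Z(t,A)}\le2e^{(1+\eta)\zeta^2/(2x^2)}\qquad\text{for}\quad0\le\zeta\le\zeta_0:=s_0\ell M=\frac{2L\Phi(0)}\eta .$$

Taking $\zeta=\min\{\zeta_0,zx^2/(1+\eta)\}$, we obtain

$$\mathbb P(|Z(t,A)|\ge z)\le4e^{-(1-\eta)x^2z^2/2}+4e^{-\Psi_n},\qquad z\in\{0\}\cup[\eta,1].\tag{17}$$

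Under $(W)$ we also have $\mathbb E\exp\big(\frac\lambda2\sum_{i\le n}|\varepsilon_i|^\beta\mathbf 1_{\{|\varepsilon_i|>\tau\}}\big)\le2$. We use this bound, and (17) with $z=1$ on the grid. Outside an event of probability $Cn^2e^{-(1-\eta)\Psi_n}$, the event $\Omega_n$ occurs and

$$\sum_{i\le n}|\varepsilon_i|^\beta\mathbf 1_{\{|\varepsilon_i|>\tau\}}\le2\Phi(0)\ell M^\beta,\qquad\sup_{t\in\mathcal E_n}|Z(t,\emptyset)|\le2 .\tag{18}$$

In Steps 2 to 4, we assume that $F_n$, $\Omega_n$ and (18) hold.

*Step 2: $R$ is of order $\sqrt n$.* By (18), at most $C\ell$ errors exceed $\tau$ in modulus. Lemma 2 gives $|\varepsilon_i|\le C\ell^{3/2}R$ on every $W_0(t)$. For the point $t$ provided by Lemma 1,

$$\frac{yR}2\le|S(t)|\le2\ell M+C(\ell^{3/2}R)^{1-\beta}\ell M^\beta .$$

With $r=R/(\sigma\sqrt n)$, this reads $r/2\le2+Cr^{1-\beta}$. Hence $r\le C$, and $|\varepsilon_i|\le CM$ on every $W_0(t)$. Moving $t$ to the grid then changes $S(t)$ by at most $CM/n$. We may therefore fix a grid point $t$ with

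$$|S(t)|\ge(1-2\eta)\,r\,\ell M.\tag{19}$$

Set $u=(w_i\varepsilon_i)$. By Lemma 2, $\|\Delta u-w\Delta\varepsilon\|_2=o(\sqrt n)$. Comparing an increment of $u$ with the mean of $\lceil\ell\rceil$ successive increments, we get

$$|u_{i+1}-u_i|\le\frac{2\|u\|_\infty}{\ell}+\lceil\ell\rceil^{1/2}\|\Delta u\|_2\le\frac{CM}\ell .\tag{20}$$

*Step 3: isolating the bursts.* By Lemma 2, each $i\in W_0(t)$ with $|\varepsilon_i|>2\tau$ lies in a $\tau$-run of length between $c\ell$ and $C\ell$. There are at most $C$ such runs. Choose points $i_1,\dots,i_s$, one in each.

Fix a smooth function $\varphi$ with $\mathbf 1_{[-1,1]}\le\varphi\le\mathbf 1_{[-2,2]}$, and set

$$j=\ell\log\ell,\qquad\chi_i=1-\prod_{m=1}^s\Big(1-\varphi\Big(\frac{i-i_m}j\Big)\Big),\qquad A=\{i:\chi_i\ne0\},\qquad g=\chi u .$$

Then $|A|\le Cj$, and $\chi=1$ on the selected runs. The first and second differences of $\chi$ are $O(1/j)$ and $O(1/j^2)$. The pair $(t,A)$ ranges over a deterministic family of size at most $n^C$.

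We have

$$(\Delta g)_i-\chi_i(\Delta u)_i=u_i(\Delta\chi)_i+(\chi_{i+1}-\chi_i)(u_{i+1}-u_i)+(\chi_i-\chi_{i-1})(u_i-u_{i-1}).$$

By (20), the Euclidean norm of the right side is at most $CM/(\ell\sqrt j)=o(\sqrt n)$. Hence

$$Q(g)\le\frac16\sum_{i\in A}(\Delta\varepsilon)_i^2+o(n).$$

Set $q=Q(g)/(n\sigma^2)$ and $a=|\sum_ig_i|/(\ell M)$. Part 1 of Lemma 1 gives $r^2\ge1-\eta+q-o(1)$, so that

$$r\ge(1-\eta)\sqrt{1+q}.\tag{21}$$

Let $N$ be the threefold convolution of $\mathbf 1_{[-1/2,1/2]}$, and set $\phi(s)=M^{-1}\sum_ig_iN(\ell s-i)$. On the cell $|\ell s-i|<1/2$, we have $\phi''(s)=\ell^2(\Delta g)_i/M$ and, by (20), $|\phi(s)-g_i/M|\le C/\ell$. Therefore

$$\Big|\int\phi\Big|=a,\qquad\frac16\int(\phi'')^2=q,\qquad\int|\phi|^\beta\le U(A)+C\ell^{-\beta}\log\ell .\tag{22}$$

*Step 4: splitting the deviation.* We claim that some $z\in\{0,\eta,2\eta,\dots,1\}$ satisfies

$$U(A)\ge(1-4\eta)\Phi(z)\qquad\text{and}\qquad|Z(t,A)|\ge(z-5\eta)_+ .\tag{23}$$

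If $U(A)\ge\Phi(0)$, take $z=0$. Otherwise, note that $|\varepsilon_i|\le2\tau$ whenever $(1-\chi_i)w_i\ne0$. By the choice of $\theta$,

$$\sum_{i\in A}(1-\chi_i)w_i|\varepsilon_i|\le(2\tau)^{1-\beta}\ell M^\beta U(A)\le\eta\ell M .$$

Combined with (19) and (21), this gives

$$a+|Z(t,A)|+\eta\ge(1-3\eta)\sqrt{1+q}.$$

Let $z$ be $\min\{1,(|Z(t,A)|+\eta)/(1-3\eta)\}$, rounded up to a multiple of $\eta$. The second inequality in (23) holds, and the first is trivial if $z=1$. If $z<1$, then $a\ge(1-3\eta)(\sqrt{1+q}-z)>0$. In particular $g\ne0$, so $q>0$. By (14) and (22),

$$U(A)\ge(1-3\eta)\Phi(z)-o(1).$$

Since $\Phi(z)\ge\Phi(1-\eta)>0$, the claim follows.

*Step 5: conclusion.* We sum the probability of (23) over $t$, $A$ and $z$, using independence, (16) and (17). For $z<1$, the factor $C^{|A|}=e^{o(L)}$ is absorbed in the exponent. For $z=1$, (16) is not needed. We obtain

$$\pi_n\le n^C\exp\left(-(1-6\eta)\min_{0\le z\le1}\Big\{L\Phi(z)+\frac{x^2}2(z-5\eta)_+^2\Big\}\right).$$

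The minimum is at least $\Psi_n-5\eta x^2$. It is also at least $\Psi_n-L\,\omega_\Phi(5\eta)$, where $\omega_\Phi$ is the modulus of continuity of $\Phi$. We use the first bound if $x^2\le L$, and the second otherwise. Since $\Psi_n\asymp\min(L,x^2)$, letting $\eta\to0$ gives $\liminf(-\log\pi_n)/\Psi_n\ge1$.

#### 3.4.3. Lower bound

It suffices to argue along subsequences on which $L/x^2$ has a limit in $[0,\infty]$. On such a subsequence, there is a fixed $z\in[0,1]$ with

$$\Psi_n\sim L\Phi(z)+x^2z^2/2 .$$

Indeed, take $z=0$ if the limit is $0$, by continuity of $\Phi$. Take $z=1$ if it is infinite, by (15). Otherwise, take a minimizer of the limiting problem.

Fix $\eta>0$. If $z<1$, set $z'=z$. By the sharpness of (14), there is $\phi\in C_c^\infty(\mathbb R)$ such that $a=\int\phi$ and $q=\frac16\int(\phi'')^2$ satisfy

$$a+z'>\sqrt{1+q},\qquad\int|\phi|^\beta\le(1+\eta)\Phi(z).\tag{24}$$

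If $z=1$, then (24) holds with $\phi=0$ and $z'=1+\eta$.

Fix $t\in\mathcal E_n$, and let $i_0$ maximize $w_i(t)$. Set $u_i=M\phi((i-i_0)/\ell)$, and let $A$ be the support of $u$. Then $|A|\le C\ell$, and $w_i\to1$ uniformly on $A$. By truncating, centering and rescaling the identity, choose a bounded function $\psi$ with

$$\mathbb E\psi(\varepsilon_1)=0,\qquad\mathbb E[\varepsilon_1\psi(\varepsilon_1)]=1,\qquad\mathbb E\psi^2(\varepsilon_1)\le(1+\eta)/\sigma^2 .$$

Set $\zeta=z'\ell M/\sum_iw_i^2$, which is $O(1/v)$. Let $\mathbb P'$ be the law under which the errors are independent and distributed as follows.

- For $i\notin A$, $\varepsilon_i$ has density $(1+\zeta w_i\psi)f$.
- For $i\in A$, $\varepsilon_i$ is uniform on a unit interval, at distance at most $C$ from $u_i$, on which $f(s)\ge\exp(-(1+\eta)\lambda|s|^\beta)$. Such an interval exists by $(W)$.

By (6) and a Riemann sum, the relative entropy $\mathcal K_n$ of $\mathbb P'$ with respect to $\mathbb P$ satisfies

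$$\mathcal K_n\le(1+\eta+o(1))\left(L\int|\phi|^\beta+\frac{x^2z'^2}2\right).$$

Under $\mathbb P'$, the variable $S(t)/(\ell M)$ has mean $a+z'+o(1)$ and variance $O(x^{-2})$.

Set $\xi=\varepsilon-u$. The variables $(\Delta\xi)_i^2$ are $2$-dependent and uniformly integrable. Their means are $6\sigma^2+o(1)$, uniformly outside $O(\ell)$ indices. Their average therefore tends to $6\sigma^2$ in probability. Moreover $Q(u)/(n\sigma^2)\to q$, and $\sum_i(\Delta u)_i(\Delta\xi)_i=O_{\mathbb P'}(\sqrt{n\ell})$. Hence $R^2/(n\sigma^2)\to1+q$ in $\mathbb P'$-probability.

By (24) and Part 3 of Lemma 1, $\mathbb P'(F_n)\to1$. The entropy inequality gives

$$-\log\pi_n\le\frac{\mathcal K_n+\log2}{\mathbb P'(F_n)} .$$

Letting $\eta\to0$, we obtain $\limsup(-\log\pi_n)/\Psi_n\le1$. This completes the proof of Theorem 3. ∎

#### 3.4.4. Proof of Corollary 1

By (5), $\Lambda_n\le Cx^{2/5}\log n=o(x^2)$, which gives Part 1.

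For Part 2, write $\Psi_n/x^2=\Theta(L/x^2)$, where $\Theta(s)=\min_{0\le z\le1}\{s\Phi(z)+z^2/2\}$. The function $\Theta$ is continuous and nondecreasing. By (15), it equals $1/2$ exactly on $[c_\beta,\infty[$. The result now follows from Theorem 3. ∎
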